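# Non-Negative PU Risk Minimizers Overfit to the Precision-Recall Break-Even Classifier under High-Dimensional Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive-unlabeled (PU) learning from imbalanced data is often done by training a network on a reweighted non-negative risk. Existing error bounds become vacuous once the network can memorize the few labeled positives, although this is the situation the non-negative correction was designed for. In this paper, we determine what is learned in that situation. We study global minimizers of the sigmoid-loss risk over ReLU networks of any fixed depth and norm at most $B$. Inputs consist of an arbitrary bounded atomless signal and nearly orthogonal noise of unit length, and the sample sizes grow with $n_p\ll n_u$.

For $\sqrt{n_p}\ll B\ll\sqrt{n_u}$, the training risk vanishes and the classifier reaches the point of the optimal precision-recall curve at which precision equals recall, for every fixed class weight. Its limiting F1 score is at least $F^*/(2-F^*)$, where $F^*$ is the best possible score. Without the correction, F1 tends to zero. For overlapping classes with prior $\pi$, rebalancing affects the limiting decision threshold only while $B/\sqrt{n_p}=O(\log(1/\pi))$, and this order is attained. Finally, the training margin determines the test recall, which gives a rule that approaches $F^*$ without validation data.

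## 1 Introduction

A hospital registry may hold a thousand confirmed cases of a rare disease next to a very large number of records that nobody has examined. A classifier for the disease must then be trained from a small set of positive (P) data and a large set of unlabeled (U) data, with no negative (N) data. Since predicting "healthy" for everyone is already accurate, the classifier is judged by its F1 score.

The usual approach rewrites the classification risk in terms of P and U data [du Plessis *et al.*, 2014]. Deep networks overfit the resulting unbiased estimator (uPU), so Kiryo *et al.* [2017] clipped its negative-class part at zero (nnPU). For imbalanced data, Su *et al.* [2021] reweighted nnPU to imitate oversampling from the true class prior $\pi$ to a balanced prior $\pi'$. Their method, ImbalancednnPU, improved F1 in experiments. They noted that their error bound does not explain the improvement, and asked for a result that separates $\pi$ from $\pi'$.

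There are two obstacles to such a result. First, for networks of norm $B$ trained on $n_p$ positives, the bound has order $B/\sqrt{n_p}$. It therefore fails at the norm at which the positives can be memorized. Second, convergence of the balanced risk would not explain a good F1 score, because the minimizer of that risk can have F1 near zero when a score near one is possible (Sec. 2.3).

Related theory falls into three groups. The first bounds the error of PU learning when empirical risks are close to their expectations [Kiryo *et al.*, 2017; Su *et al.*, 2021; Coudray *et al.*, 2023; Mansouri and Ben-David, 2025]. In our main regime this closeness fails.

The second studies class weights in overparameterized supervised learning. Their effect fades during training [Byrd and Lipton, 2019], linear models may memorize a minority rather than learn it [Sagawa *et al.*, 2020], and adjusting margins can help [Kini *et al.*, 2021]. These works do not involve a clipped risk.

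The third studies benign overfitting, for example in two-layer networks with linear or constant targets [Frei *et al.*, 2022; Kornowski *et al.*, 2023]. Harel *et al.* [2024] prove the weaker property of tempered overfitting for deep threshold networks. Closest to us is Shamir [2022]. He showed that with high-dimensional noise, a linear max-margin predictor minimizes a squared hinge loss on the signal. We use this type of data model and his way of accounting for memorization, together with the known link between large norms and large margins [Rosset *et al.*, 2003]. Our analysis must also handle deep networks with all layers trained, arbitrary posteriors, and the non-convex constraint that the correction creates.

Some PU methods deliberately match the fraction of positive predictions to $\pi$, by thresholding at the break-even point [Kato *et al.*, 2019] or by a penalty [Zhao *et al.*, 2022]. Matching the fraction does not say which inputs a memorizing network will select. We prove that it selects the best ones.

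Our contributions, all for global minimizers in the model of Sec. 2.1, are as follows.

- We identify the limit of nnPU and ImbalancednnPU in the memorizing regime and prove an F1 guarantee that does not depend on $\pi$. In the same regime uPU collapses. Oversampling with true N data also collapses, except on inputs that are certainly positive.
- For overlapping classes, we show that at the critical norm $B\asymp\sqrt{n_p}$ the learned classifier thresholds the true posterior. We locate, up to a constant factor, the norm beyond which the choice of $\pi'\le 1/2$ no longer affects the threshold.
- We express the test recall through the training margin, and use this to select a nearly F1-optimal classifier without holding out positives.

## 2 Methodology

### 2.1 Formulation and Background

Let $P$ be the law of the input $x$ given $y=+1$, let $U$ be its marginal law, and let $\pi=\Pr(y=+1)\in(0,1)$. We observe independent samples of sizes $n_p$ and $n_u$, with empirical measures $\widehat P$ and $\widehat U$. We write $Pf$ for the expectation of $f$ under $P$. A score $g$ predicts positive on $\{g>0\}$ unless another threshold is stated. Put
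$$\sigma(t)=\frac1{1+e^{-t}},\qquad a(g)=\widehat P\sigma(g),\qquad u(g)=\widehat U\sigma(g).$$

With the sigmoid loss, the objective of Su *et al.* [2021, Eq. (9)] is $\pi'(1-a)+\frac{1-\pi'}{1-\pi}(u-\pi a)_+$. Up to a positive factor, it is a case of
$$\widehat J(g)=\alpha\,(1-a(g))+\big(u(g)-s\,a(g)\big)_+,\tag{1}$$
with *weight* $\alpha=\pi'(1-\pi)/(1-\pi')$ and *clipping level* $s=\pi$. Plain nnPU has $\pi'=\pi$, so that $\alpha=\pi$.

**Networks.** Fix a depth $L\ge2$ and let $\phi(t)=t_+$. The class $\mathcal G_B$ consists of the networks
$$g(x)=W_L\phi(W_{L-1}\cdots\phi(W_1x)),\qquad \prod_{l=1}^L\|W_l\|_F\le B .$$
The hidden widths tend to infinity with $n_p$, at any rate. By homogeneity, the constraint $\sum_l\|W_l\|_F^2\le LB^{2/L}$ defines the same class. Thus $B$ plays the role of weight decay, and minimizers exist. We write $\widehat g$ for any minimizer of Eq. (1) over $\mathcal G_B$.

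**Data.** Limits are taken as $n_p\to\infty$, in probability over the training data, and $o(1)$ has the same meaning. Every result uses the following assumption.

**Assumption 1.** *The input is $x=(1,z,w)$, and $n_u/n_p\to\infty$.*

1. *The signal $z$ lies in the unit ball of $\mathbb R^d$ or $\ell^2$ and has no atoms. The law of $(z,y)$ is fixed, and $\Pr(y=+1\mid x)=\eta(z)$.*
2. *The noise $w$ is a unit vector whose dimension and law may depend on $n_p$. It satisfies $n_p\|U[ww^\top]\|_{\rm op}\to0$. The Gram matrix $K$ of the noise vectors of the labeled positives satisfies $\|K-I\|_{\rm op}\to0$.*

The posterior $\eta$ can be any measurable function. The second condition holds, for example, when $w$ is independent of $(z,y)$ and uniform on a sphere of dimension $D\gg n_p$ [Vershynin, 2012, Theorem 5.58]. The dimension $D$ may be much smaller than $n_u$.

**The optimal curve.** A classifier that predicts positive on a set $A$ has recall $P(A)$, precision $\pi P(A)/U(A)$, and
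$$F_1(A)=\frac{2\pi P(A)}{\pi+U(A)}.$$
Define
$$T(s)=\max\{P(A):U(A)\le s\},\qquad F^*=\max_{s\in[0,1]}\frac{2\pi T(s)}{\pi+s}.$$
Since $dP/dU=\eta/\pi$, the Neyman-Pearson lemma shows that $T(s)$ is attained by the fraction $s$ of signals with the largest posterior. The function $T$ is concave and $(1/\pi)$-Lipschitz. It is strictly increasing on $[0,s_{\max}]$, where $s_{\max}=U(\eta>0)\ge\pi$.

At $s=\pi$, precision and recall both equal $T(\pi)$. We call the corresponding classifier the *break-even classifier*. We say that the classes *overlap* if $s_{\max}>\pi$, which is equivalent to $T(\pi)<1$.

### 2.2 Algorithm

A network can give a labeled positive a large score in two ways. It can raise the score on a region of signals, which uses up part of the allowance $s$ in Eq. (1). It can also memorize the example through its noise vector, which uses up norm. The less norm it spends per unit of margin, the smaller its risk. The minimizer should therefore spend the allowance on the region that contains the most positives. Our main theorem confirms this.

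Define the *training margin* by $\gamma(g)=-\log(1-a(g))$.

**Theorem 1.** *Under Assumption 1, fix $\alpha>0$ and $s\in(0,1)$, and let $B/\sqrt{n_p}\to\infty$. Write $\gamma=\gamma(\widehat g)$ and $\widehat A=\{\widehat g>\gamma/2\}$. Then $\widehat J(\widehat g)\to0$, and the following hold.*

*(a) $B^2/(n_p\gamma^2)\to1-T(s)$.*

*(b) $P(\widehat A)\to T(s)$ and $U(\widehat A)\le s+o(1)$. If $s\le s_{\max}$, then $U(\widehat A)\to s$.*

*(c) If $s\le s_{\max}$ and $B/\sqrt{n_u}\to0$, the usual prediction rule has the same limit:*
$$P(\widehat g>0)\to T(s),\qquad U(\widehat g>0)\to s .$$

The proof is in the supplementary material. Since $\pi\le s_{\max}$ always holds, the theorem covers nnPU and ImbalancednnPU. For overlapping classes these methods do overfit: training recall tends to one, while test recall tends to $T(\pi)<1$. Even so, no classifier that flags the same fraction of inputs has a higher recall.

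Part (a) says that the test recall can be read from the training risk. We can therefore tune $s$ without setting aside any of the scarce positives.

---
**Algorithm 1** Margin-selected nnPU

**Input:** Training data P and U
**Parameter:** class prior $\pi$, norm $B$, accuracy $\varepsilon\in(0,1)$
**Output:** a classifier

1. **for** each $s\in\{\varepsilon\pi,2\varepsilon\pi,\dots\}\cap(0,1)$ **do**
2. &emsp;Let $\widehat g_s$ minimize Eq. (1) over $\mathcal G_B$, with $\alpha=1$.
3. &emsp;Set $\gamma_s=\gamma(\widehat g_s)$ and $\widehat r_s=1-B^2/(n_p\gamma_s^2)$.
4. **end for**
5. Choose the $s$ that maximizes $\widehat r_s/(\pi+s)$.
6. **return** the classifier $\{\widehat g_s>\gamma_s/2\}$.
---

**The naive reweighting.** Su *et al.* also discuss putting $\pi'$ in place of $\pi$ in nnPU, and reject this because it distorts the target distribution. It corresponds to $\alpha=s=\pi'$. By Theorem 1, it selects the top fraction $\pi'$ of inputs when $\pi'\le s_{\max}$. Of the two reweightings, only the naive one changes the limit in the memorizing regime.

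**Networks that are not global minimizers.** Lemma 3 in the supplement applies however the network was trained. Suppose that $g\in\mathcal G_B$, $\widehat J(g)\to0$, and $b^2=B^2/(n_p\gamma(g)^2)$ is bounded. For fixed $c\in(0,1)$, the classifier $\{g>c\gamma(g)\}$ then flags a fraction at most $s+o(1)$ of inputs. It misses a fraction at most $b^2/(1-c)^2+o(1)$ of positives.

### 2.3 Theoretical Properties

We first turn Theorem 1 into a guarantee for F1.

**Theorem 2.** *Under Assumption 1, let $B/\sqrt{n_p}\to\infty$.*

*(a) If $s=\pi$ and $B/\sqrt{n_u}\to0$, then for every fixed $\pi'\in(0,1)$,*
$$F_1(\{\widehat g>0\})\to T(\pi)\ge\frac{F^*}{2-F^*}.$$

*(b) For fixed $\varepsilon$, the output of Algorithm 1 has F1 score at least $F^*-2\varepsilon-o(1)$.*

*Proof.* (a) The limit follows from Theorem 1(c). Let an F1-optimal set have mass $s^*$, precision $p$ and recall $r$. Since $F^*=2pr/(p+r)$ and $p,r\le1$, we have $\min(p,r)\ge F^*/(2-F^*)$. If $s^*\le\pi$, then $T(\pi)\ge r$. Otherwise, concavity gives $T(\pi)\ge\pi T(s^*)/s^*=p$.

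(b) Let $\Phi(s)=2\pi T(s)/(\pi+s)$. By Theorem 1, at each grid point $\widehat r_s\to T(s)$ and the classifier has F1 at least $\Phi(s)-o(1)$. The grid is finite and comes within $\varepsilon\pi$ of every point of $[0,1]$. The claim follows because $\Phi$ is $(2/\pi)$-Lipschitz. □

The population minimizer of the reweighted risk has no such guarantee. It is the classifier $\{\eta>\tau_0\}$ with $\tau_0=\pi/(\pi+\alpha)$. Let $\pi<1/2$.

- If $\pi'<1/2$, then $\tau_0>\pi$. Any distribution with $\eta<\tau_0$ everywhere gives F1 equal to zero.
- If $\pi'\ge1/2$, then $\tau_0\le\pi$. Let $\eta=1$ on mass $(1-\sqrt\pi)\pi$, let $\eta=2\pi$ on mass $\sqrt\pi/2$, and let $\eta=0$ elsewhere. Then $F^*\ge1-\sqrt\pi$, but $F_1(\{\eta>\tau_0\})\le4\sqrt\pi$.

For small $\pi$, overfitting can thus raise the F1 score of ImbalancednnPU from nearly zero to nearly one.

We next consider smaller norms, where $\pi'$ does matter.

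**Theorem 3.** *Under Assumption 1, suppose that the classes overlap. Fix $\pi'$ and $s=\pi$, and let $B\to\infty$ with $B/\sqrt{n_p}\to\beta\in[0,\infty)$. There is a deterministic threshold $\tau\in(0,1]$ such that*
$$U(\widehat g>0,\ \eta<\tau)+U(\widehat g\le0,\ \eta>\tau)\to0.\tag{2}$$

*(a) If $\beta=0$, one can take $\tau=\tau_0$.*

*(b) If $\beta\ge2\log(4/\pi)$, the same $\tau$ works for all $\pi'\le1/2$.*

*(c) Suppose that $\eta\in\{0\}\cup[\kappa/2,\kappa]$ almost surely for some $\kappa<1/8$, and that $\beta\le\frac12\log\frac{\kappa}{125\pi}$. Then the test recall is at most $4\kappa+o(1)$ for $\pi'=\pi$, and at least $1/2-o(1)$ for $\pi'=1/2$.*

The proof, which also characterizes $\tau$ through a one-dimensional minimization, is in the supplement. Within our model, this answers the question of Su *et al.* Rebalancing can recover many positives that nnPU misses, up to norms of order $\sqrt{n_p}\log(1/\pi)$. Beyond that order it no longer affects the threshold.

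## 3 Comparisons

We compare the corrected risk analytically with the two objectives from which it is derived. One is the reweighted uPU risk. The other is the supervised oversampled risk that ImbalancednnPU is meant to imitate. Let $N$ be the law of a negative input, and let $\widehat N$ be the empirical measure of $n_u$ independent negatives.

**Theorem 4.** *Under Assumption 1, fix $\alpha>0$, and let $B/\sqrt{n_p}\to\infty$ and $B/\sqrt{n_u}\to0$.*

*(a) Every minimizer $g\in\mathcal G_B$ of $\alpha(1-a)+u-\pi a$ satisfies $U(g>0)\to0$. Hence its F1 score tends to zero.*

*(b) Every minimizer $g\in\mathcal G_B$ of $\alpha(1-a)+\widehat N\sigma(g)$ satisfies $U(g>0,\ \eta<1)\to0$. Hence its F1 score tends to zero if $\eta<1$ almost surely.*

The proof is in the supplement. Both objectives charge for every false positive, so they prefer to memorize the positives. Eq. (1) stops charging at the clipping level. When $\eta<1$ almost surely, the corrected PU method therefore has a strictly better limiting F1 score than the supervised method it imitates.

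## 4 Conclusion

We have characterized the global minimizers of the reweighted non-negative PU risk over deep ReLU networks, on data with high-dimensional noise. At small norm, the class weight sets the decision threshold. At large norm, the clipping level sets it, and the network attains the best possible recall at that level. This yields an F1 guarantee for nnPU and ImbalancednnPU, and a nearly optimal rule that needs no validation data.

Several questions remain open. We do not prove that gradient methods find these minimizers. Our limits keep $\pi$ fixed and come without rates. We also assume that all noise vectors have the same length, so that all positives are equally costly to memorize. With unequal lengths, we expect the selected region to favor the positives that are hardest to memorize.

## References

[Byrd and Lipton, 2019] J. Byrd and Z. C. Lipton. What is the effect of importance weighting in deep learning? In *ICML*, 2019.

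[Coudray *et al.*, 2023] O. Coudray, C. Keribin, P. Massart, and P. Pamphile. Risk bounds for positive-unlabeled learning under the selected at random assumption. *JMLR*, 24, 2023.

[du Plessis *et al.*, 2014] M. C. du Plessis, G. Niu, and M. Sugiyama. Analysis of learning from positive and unlabeled data. In *NIPS*, 2014.

[Frei *et al.*, 2022] S. Frei, N. S. Chatterji, and P. L. Bartlett. Benign overfitting without linearity: Neural network classifiers trained by gradient descent for noisy linear data. In *COLT*, 2022.

[Golowich *et al.*, 2018] N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. In *COLT*, 2018.

[Harel *et al.*, 2024] I. Harel, W. M. Hoza, G. Vardi, I. Evron, N. Srebro, and D. Soudry. Provable tempered overfitting of minimal nets and typical nets. In *NeurIPS*, 2024.

[Kato *et al.*, 2019] M. Kato, T. Teshima, and J. Honda. Learning from positive and unlabeled data with a selection bias. In *ICLR*, 2019.

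[Kini *et al.*, 2021] G. R. Kini, O. Paraskevas, S. Oymak, and C. Thrampoulidis. Label-imbalanced and group-sensitive classification under overparameterization. In *NeurIPS*, 2021.

[Kiryo *et al.*, 2017] R. Kiryo, G. Niu, M. C. du Plessis, and M. Sugiyama. Positive-unlabeled learning with non-negative risk estimator. In *NIPS*, 2017.

[Kornowski *et al.*, 2023] G. Kornowski, G. Yehudai, and O. Shamir. From tempered to benign overfitting in ReLU neural networks. In *NeurIPS*, 2023.

[Leshno *et al.*, 1993] M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 1993.

[Mansouri and Ben-David, 2025] F. Mansouri and S. Ben-David. Learning from positive and unlabeled examples: Finite size sample bounds. *arXiv*, 2507.07354, 2025.

[Rosset *et al.*, 2003] S. Rosset, J. Zhu, and T. Hastie. Margin maximizing loss functions. In *NIPS*, 2003.

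[Sagawa *et al.*, 2020] S. Sagawa, A. Raghunathan, P. W. Koh, and P. Liang. An investigation of why overparameterization exacerbates spurious correlations. In *ICML*, 2020.

[Shamir, 2022] O. Shamir. The implicit bias of benign overfitting. In *COLT*, 2022.

[Su *et al.*, 2021] G. Su, W. Chen, and M. Xu. Positive-unlabeled learning from imbalanced data. In *IJCAI*, 2021.

[van der Vaart and Wellner, 1996] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

[Vershynin, 2012] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press, 2012.

[Zhao *et al.*, 2022] Y. Zhao, Q. Xu, Y. Jiang, P. Wen, and Q. Huang. Dist-PU: Positive-unlabeled learning from a label distribution perspective. In *CVPR*, 2022.

## Supplementary Material

Below, "w.h.p." means with probability tending to one. We use two facts throughout. First, $P\le U/\pi$. Second, two-layer ReLU networks of $(1,z)$ are dense among the functions of $z$ in $L^2(U)$. This follows from universal approximation on compact sets [Leshno *et al.*, 1993], after conditioning on finitely many coordinates if $z\in\ell^2$.

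### A Three Lemmas

Split a network into a signal part and a remainder:
$$f_g(z)=g(1,z,0),\qquad \xi_g(x)=g(x)-f_g(z).$$
The first lemma gives the cost of memorization, with matching constants in the two directions.

**Lemma 1.** *(i) Every $g\in\mathcal G_B$ satisfies*
$$\widehat P\xi_g^2\le\|K\|_{\rm op}B^2/n_p,\qquad U\xi_g^2\le\|U[ww^\top]\|_{\rm op}B^2 .$$

*(ii) Fix $\beta>0$, a two-layer network $f$ of $(1,z)$, and a function $\xi(z)\ge0$ with $P\xi^2<\beta^2$. W.h.p. there is $g\in\mathcal G_{\beta\sqrt{n_p}}$, depending only on the P data, such that $g=f+\xi$ at every labeled positive and $U(g-f)^2=o(1)$.*

*Proof.* (i) Let $Q$ be the block of $W_1$ acting on $w$, multiplied by $\prod_{l\ge2}\|W_l\|_F$. Then $\|Q\|_F\le B$. Since $\phi$ is 1-Lipschitz, $|\xi_g(x)|\le\|Qw\|$. Square and average, noting that $\|\sum_iw_iw_i^\top\|_{\rm op}=\|K\|_{\rm op}$.

(ii) Let $v$ be the shortest vector with $\langle v,w_i\rangle=\xi(z_i)$ for all labeled positives. Then
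$$\|v\|^2\le\|K^{-1}\|_{\rm op}\sum_i\xi(z_i)^2=n_p\,(P\xi^2+o(1)).$$
Set $g=f+\langle v,w\rangle_+$. It takes the required values, and $U(g-f)^2\le\|v\|^2\|U[ww^\top]\|_{\rm op}=o(1)$.

A chain of single neurons computes $\langle v,w\rangle_+$ at depth $L$ with norm product $\|v\|$. By passing $\phi(f)$ and $\phi(-f)$ through any extra layers, a fixed network of depth $L$ computes $f$, with some norm product $C$. Rescale each of the two networks so that its layers have equal norms, and place them side by side. The result computes $g$ and has norm product $(C^{2/L}+\|v\|^{2/L})^{L/2}$, which is at most $\beta\sqrt{n_p}$ w.h.p. □

The network in (ii) is independent of the U data. By Hoeffding's inequality, any $[0,1]$-valued function of it therefore has the same average under $\widehat U$ and $U$, up to $o(1)$.

The second lemma is the key step. At norm $\sqrt{n_p}$ the usual Rademacher bound does not vanish, but the signal part still obeys a uniform law of large numbers.

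**Lemma 2.** *Let $\psi:\mathbb R\to\mathbb R$ be bounded and Lipschitz.*

*(i) If $B=o(\sqrt{n_u})$, then $\sup_{g\in\mathcal G_B}|\widehat U\psi(g)-U\psi(g)|\to0$. The same holds for $\widehat N$ and $N$.*

*(ii) If $B=O(\sqrt{n_p})$, then $\sup_{g\in\mathcal G_B}|\widehat P\psi(f_g)-P\psi(g)|\to0$.*

*Proof.* Write $\mathfrak R_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_i\epsilon_ih(x_i)$, where the $\epsilon_i$ are independent random signs. By symmetrization and contraction, each one-sided uniform deviation of $\psi\circ\mathcal H$ has mean at most $2\,\mathrm{Lip}(\psi)\,\mathfrak R_n(\mathcal H)$. Since $\psi$ is bounded, McDiarmid's inequality puts this deviation within $o(1)$ of its mean. All our classes are separable in the uniform norm, so the suprema are measurable.

(i) For inputs of norm at most $\sqrt3$, Golowich *et al.* [2018, Theorem 1] give $\mathfrak R_n(\mathcal G_B)\le\sqrt3(\sqrt{2L\log2}+1)B/\sqrt n$. The claim follows.

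(ii) Let $\mathcal F_1=\{z\mapsto\langle v,(1,z)\rangle:\|v\|\le1\}$, and let $\mathcal F_{l+1}$ be the symmetric convex hull of $\phi\circ\mathcal F_l$. These classes are bounded by $\sqrt2$. For an output vector $c$ and a preceding matrix $W$ with rows $W_j$, we have $\sum_j|c_j|\|W_j\|\le\|c\|\|W\|_F$. Homogeneity and induction on the depth then give $f_g\in B\mathcal F_L$ for every $g\in\mathcal G_B$, at any width.

The class $\mathcal F_1$ is $P$-Donsker by the central limit theorem in Hilbert space. Lipschitz images and symmetric convex hulls of bounded Donsker classes are Donsker [van der Vaart and Wellner, 1996, Theorems 2.10.6 and 2.10.3]. Hence $\mathcal F_L$ is Donsker. Being bounded and Donsker, it is totally bounded in $L^2(P)$ and satisfies
$$\lim_{\delta\to0}\limsup_{n_p\to\infty}\ \mathbb E\sup_{\|f-f'\|_{L^2(P)}\le\delta}\sqrt{n_p}\,\big|(\widehat P-P)(f-f')\big|=0,\tag{3}$$
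where $f,f'\in\mathcal F_L$ [*ibid.*, Corollary 2.3.12].

Fix $\rho>0$, and split $\mathcal F_L$ into finitely many pieces of $L^2(P)$-diameter at most $\delta$. Subtracting one member from a piece does not change its Rademacher complexity. By desymmetrization, $\sqrt{n_p}$ times this complexity is at most $\delta$ plus twice the expectation in Eq. (3). For small $\delta$ and large $n_p$, every piece thus has complexity at most $\rho/\sqrt{n_p}$.

Apply the first paragraph to each piece, scaled by $B$. The number of pieces does not depend on $n_p$, so
$$\sup_{g\in\mathcal G_B}|(\widehat P-P)\psi(f_g)|\le2\,\mathrm{Lip}(\psi)\,\rho\,B/\sqrt{n_p}+o(1).$$
Since $\rho$ is arbitrary, the left side tends to zero. Finally, Lemma 1(i) gives $P\xi_g^2\to0$ uniformly, so $P\psi(f_g)$ can be replaced by $P\psi(g)$. □

**Lemma 3.** *Let $g\in\mathcal G_B$ depend on the data in any way, with $\widehat J(g)\to0$. Put $\gamma=\gamma(g)$, $h=g/\gamma$ and $b^2=B^2/(n_p\gamma^2)$. Suppose that $b$ is at most a constant w.h.p. Let $\chi(t)=\min\{1,(1-t)_+\}^2$. Then for every fixed $c>0$,*
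$$P\chi(h)\le b^2+o(1),\qquad U(h>c)\le s+o(1).$$

*Proof.* From $\widehat J(g)\to0$ we get $\gamma\to\infty$ and $u(g)\le s+o(1)$. Also $h\in\mathcal G_{b\sqrt{n_p}}$.

Fix $\varepsilon\in(0,1)$. Since $\widehat P\sigma(-g)=e^{-\gamma}$, Markov's inequality gives
$$\widehat P(h<1-\varepsilon)\le\frac{e^{-\gamma}}{\sigma(-(1-\varepsilon)\gamma)}\le2e^{-\varepsilon\gamma}\to0 .$$
At every other labeled positive, $\xi_h\ge1-\varepsilon-f_h$, and so $\xi_h^2\ge\chi(f_h+\varepsilon)\ge\chi(f_h)-2\varepsilon$. By Lemma 1(i), $\widehat P\chi(f_h)\le b^2+2\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary, Lemma 2(ii) gives the first claim.

For the second, $\widehat U(h\ge c/2)\le u(g)/\sigma(c\gamma/2)\le s+o(1)$. The norm of $h$ is $O(\sqrt{n_p})=o(\sqrt{n_u})$. Apply Lemma 2(i) to the ramp that rises from $0$ at $c/2$ to $1$ at $c$. □

### B Proof of Theorem 1

Put $m=1-T(s)$.

**A network with small risk.** Fix $\beta>\sqrt m$. For $\delta>0$, choose a set $A$ of signals with $U(A)<s$ and $P(A)\ge T(s)-\delta$. Let $f_0$ equal $1$ on $A$ and $-2\delta$ elsewhere. For small $\delta$,
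$$P(1-f_0)_+^2\le(1+2\delta)^2(m+\delta)<\beta^2 .$$
A two-layer network $f$ close enough to $f_0$ in $L^2(U)$ then satisfies
$$P(1-f)_+^2<\beta^2,\qquad U(f>-\delta)<s .$$

Apply Lemma 1(ii) with $\xi=(1-f)_+$. It gives $h_0\in\mathcal G_{\beta\sqrt{n_p}}$ with $h_0\ge1$ at all labeled positives and $U(h_0>-\delta/2)\le U(f>-\delta)+o(1)$. Let $\gamma_0=B/(\beta\sqrt{n_p})$, which tends to infinity, and let $g_0=\gamma_0h_0\in\mathcal G_B$. Then
$$1-a(g_0)\le e^{-\gamma_0},\qquad u(g_0)\le U(f>-\delta)+o(1).$$
W.h.p. the clipped term of $\widehat J(g_0)$ is therefore zero, and $\widehat J(\widehat g)\le\alpha e^{-\gamma_0}\to0$. In particular, $\gamma\ge\gamma_0$. Since $\beta>\sqrt m$ was arbitrary,
$$b^2:=\frac{B^2}{n_p\gamma^2}\le m+o(1).\tag{4}$$

**Parts (a) and (b).** Let $h=\widehat g/\gamma$ and fix $\varepsilon\in(0,1/2)$. Put $m_1=P(h\le\varepsilon)$ and $m_2=P(\varepsilon<h\le1/2)$. Lemma 3 gives $U(h>\varepsilon)\le s+o(1)$. By the definition and continuity of $T$,
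$$m_1\ge m-o(1).\tag{5}$$
Lemma 3 also gives
$$m_1-2\varepsilon+\tfrac14m_2\ \le\ (1-\varepsilon)^2m_1+\tfrac14m_2\ \le\ P\chi(h)\ \le\ b^2+o(1).\tag{6}$$

Eqs. (5) and (6) show that $b^2\ge m-2\varepsilon-o(1)$. Together with Eq. (4), this proves (a).

The same three inequalities give $m_1\le m+2\varepsilon+o(1)$ and $m_2\le8\varepsilon+o(1)$. Since $P(\widehat A)=1-m_1-m_2$ and $\varepsilon$ is arbitrary, $P(\widehat A)\to T(s)$. The bound $U(\widehat A)\le s+o(1)$ is Lemma 3 with $c=1/2$. If $s\le s_{\max}$, then $T$ is strictly increasing on $[0,s]$, and $T(U(\widehat A))\ge P(\widehat A)\to T(s)$ forces $U(\widehat A)\to s$.

**Part (c).** Lemma 2(i) now applies to $\widehat g$ itself. Hence
$$s+o(1)\ \ge\ U\sigma(\widehat g)\ \ge\ \sigma(\gamma/2)\,U(\widehat A)+\tfrac12U(0<\widehat g\le\gamma/2).$$
The first term on the right tends to $s$. So $\{\widehat g>0\}$ and $\widehat A$ differ on a set of vanishing $U$-mass, and therefore of vanishing $P$-mass. □

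### C Proof of Theorem 3

We treat $\beta>0$ first.

**The limiting problem.** For real measurable functions $f(z)$ and $\xi(z)$ with $P\xi^2<\infty$, put $\bar a=P\sigma(f+\xi)$ and $\bar u=U\sigma(f)$. Define
$$V(q,e)=\inf\big\{\alpha(1-\bar a)+(\bar u-\pi\bar a-q)_+:\ P\xi^2\le e\big\},\qquad V^*=V(0,\beta^2).$$

We claim that
$$\widehat J(\widehat g)\le V^*+o(1).\tag{7}$$
Take a nearly optimal pair. Replace $\xi$ by $(1-\varepsilon)\xi_+$, and approximate $f$ in probability by a two-layer network. These changes increase the objective by an arbitrarily small amount. Lemma 1(ii) and the law of large numbers then give Eq. (7).

We also have $V^*>0$. Otherwise, some sequence of feasible pairs has $\bar a\to1$ and $\limsup\bar u\le\pi$. Since $\xi$ is bounded in $L^2(P)$, we must have $f\to\infty$ in $P$-probability, and hence in $U$-measure on $\{\eta>0\}$. This gives $\liminf\bar u\ge s_{\max}>\pi$, a contradiction.

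**Multipliers.** Since $z$ has no atoms, Lyapunov's convexity theorem lets us patch two pairs $(f,\xi)$ together so as to realize any convex combination of their triples $(\bar a,\bar u,P\xi^2)$. Thus $V$ is convex. It is also finite for $e\ge0$, nonincreasing in both arguments, and 1-Lipschitz in $q$. So it has a subgradient $(-\lambda,-\mu)$ at $(0,\beta^2)$ with $0\le\lambda\le1$ and $\mu\ge0$. Evaluating the subgradient inequality at $(\bar u-\pi\bar a,\,P\xi^2)$ gives, for every pair,
$$\alpha(1-\bar a)+\lambda(\bar u-\pi\bar a)+\mu(P\xi^2-\beta^2)\ge V^*.\tag{8}$$

For $t\in\mathbb R$ and $\eta\in[0,1]$, define
$$\psi(t)=\inf_{r\in\mathbb R}\big\{(\alpha+\lambda\pi)\sigma(-t-r)+\mu r^2\big\},$$
$$H(\eta,t)=\frac\eta\pi\,\psi(t)+\lambda\sigma(t),\qquad H^*(\eta)=\inf_tH(\eta,t).$$
The function $\psi$ is bounded, nonincreasing and Lipschitz. By continuity in $\eta$, nearly minimizing values $(t,r)$ can be chosen as step functions of $\eta$. Substituting them for $(f,\xi)$ in Eq. (8) gives
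$$UH^*(\eta)-\lambda\pi-\mu\beta^2\ge V^*.\tag{9}$$
If $\lambda=0$ or $\mu=0$, then $H^*\equiv0$, which contradicts $V^*>0$. Hence both are positive.

**The minimizer is nearly optimal pointwise.** We use $t_+\ge\lambda t$, then Lemma 1(i), and then Lemma 2:
$$\begin{aligned}\widehat J(\widehat g)&\ge(\alpha+\lambda\pi)(1-a(\widehat g))+\lambda u(\widehat g)-\lambda\pi\\&\ge\widehat P\psi(f_{\widehat g})+\lambda u(\widehat g)-\lambda\pi-\mu\beta^2-o(1)\\&=UH(\eta,\widehat g)-\lambda\pi-\mu\beta^2-o(1).\end{aligned}$$
Together with Eqs. (7) and (9), this gives
$$U\big[H(\eta,\widehat g)-H^*(\eta)\big]\to0.\tag{10}$$

**The threshold.** Extend $H(\eta,\cdot)$ continuously to $[-\infty,\infty]$, and let $M(\eta)$ be its set of minimizers. Note that $M(0)=\{-\infty\}$. We need two properties.

First, minimizers increase with $\eta$. Let $0<\eta<\eta'$, $t\in M(\eta)$ and $t'\in M(\eta')$. Divide the two optimality inequalities by $\eta$ and $\eta'$ respectively, and add them. This gives
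$$(\lambda/\eta-\lambda/\eta')(\sigma(t)-\sigma(t'))\le0,$$
so $t\le t'$.

Second, $0\in M(\eta)$ for at most one $\eta$. Let $r_0$ attain the infimum in $\psi(0)$, which is possible because $\mu>0$. Fixing $r=r_0$ gives a smooth upper bound on $H(\eta,\cdot)$ that is tight at $0$. If $0\in M(\eta)$, this bound has zero derivative there. Thus $\eta(\alpha+\lambda\pi)\sigma'(r_0)=\lambda\pi/4$, which determines $\eta$.

Set
$$\tau=\sup\{\eta\in[0,1]:M(\eta)\cap[-\infty,0]\ne\emptyset\}.$$
We have $\tau>0$, because $H(\eta,-\infty)<\lambda/2\le H(\eta,t)$ for small $\eta$ and all $t\ge0$. By the two properties, all minimizers are negative when $\eta<\tau$ and positive when $\eta>\tau$.

For $\eta\ne\tau$, the minimum of $H(\eta,\cdot)-H^*(\eta)$ over the closed half-line of the wrong sign is therefore a positive number $\Gamma(\eta)$. For any $\delta>0$, the left side of Eq. (2) is at most
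$$U(\eta\ne\tau,\ \Gamma(\eta)\le\delta)+\delta^{-1}U\big[H(\eta,\widehat g)-H^*(\eta)\big].$$
Apply Eq. (10), and then let $\delta\to0$. This proves Eq. (2).

**Part (a).** If $\beta=0$, take $\lambda=1$ and $\psi(t)=(\alpha+\pi)\sigma(-t)$, and omit the terms with $\mu$. Eq. (7) holds because each fixed network eventually lies in $\mathcal G_B$. Eq. (9) is an equality, because $\bar u\ge\pi\bar a$ when $\xi=0$. Eq. (10) follows as before, since $\widehat P\xi_{\widehat g}^2\to0$. Finally, $M(\eta)=\{+\infty\}$ for $\eta>\tau_0$ and $M(\eta)=\{-\infty\}$ for $\eta<\tau_0$.

**Part (b).** The function
$$V_0(q,e)=\inf\{1-\bar a:\ \bar u-\pi\bar a\le q,\ P\xi^2\le e\}$$
is convex and nonincreasing, and it does not involve $\alpha$. The constant pair $f=\log(\pi/4)$, $\xi=\beta$ has
$$\bar u\le\pi/4,\qquad 1-\bar a\le(4/\pi)e^{-\beta}\le\pi/4,$$
and hence $\bar u-\pi\bar a\le-\pi/2$. So $V_0(-\pi/2,\beta^2)\le\pi/4$, and $V_0$ is finite near $(0,\beta^2)$.

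Let $(-\lambda_0,-\mu_0)$ be a subgradient of $V_0$ at $(0,\beta^2)$. Since $V_0\ge0$, we have $\lambda_0\pi/2\le\pi/4$, that is, $\lambda_0\le1/2$. If $\pi'\le1/2$, then $\alpha\le1$. The pair $(\lambda,\mu)=\alpha(\lambda_0,\mu_0)$ therefore has $\lambda\le1$. It satisfies Eq. (8), because $\alpha V_0(0,\beta^2)\ge V^*$.

The argument after Eq. (8) used nothing else about the multipliers. With this choice, $H/\alpha$ does not depend on $\alpha$, and neither does $\tau$.

**Part (c).** First let $\pi'=\pi$. Taking $f\to-\infty$ shows that $V^*\le\pi$, so Eq. (7) gives $u(\widehat g)\le2\pi+o(1)$. By Lemma 2(i), $U(\widehat g>0)\le4\pi+o(1)$. Since $dP/dU\le\kappa/\pi$, the recall is at most $4\kappa+o(1)$.

Now let $\pi'=1/2$, so that $\alpha=1-\pi$. Taking $f\to+\infty$ on $\{\eta>0\}$ and $f\to-\infty$ elsewhere shows that $V^*\le s_{\max}-\pi$. Hence
$$1-a(\widehat g)\le s_{\max}+o(1)\le2\pi/\kappa+o(1).$$
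By Markov's inequality and the bound on $\beta$,
$$\widehat P(\widehat g\le2\beta+2)\le\frac{4\pi}{\kappa}e^{2\beta+2}+o(1)\le\frac{4e^2}{125}+o(1)\le\frac14+o(1).$$
By Lemma 1(i), $\widehat P(|\xi_{\widehat g}|\ge2\beta+1)\le1/4+o(1)$. Thus $\widehat P(f_{\widehat g}\ge1)\ge1/2-o(1)$. Lemma 2(ii), applied to $t\mapsto\min\{1,t_+\}$, gives $P(\widehat g>0)\ge1/2-o(1)$. □

### D Proof of Theorem 4

Apply Lemma 1(ii) with $f=-1$, $\xi=2$ and $\beta=3$, and multiply the resulting network by $B/(3\sqrt{n_p})\to\infty$. We obtain $g_0\in\mathcal G_B$, depending only on the P data, with $a(g_0)\to1$ and $U\sigma(g_0)\to0$. Since $N\le U/(1-\pi)$, both $u(g_0)$ and $\widehat N\sigma(g_0)$ tend to zero.

(a) The objective equals $(\alpha+\pi)(1-a)+u-\pi$. Comparing a minimizer $g$ with $g_0$ gives $u(g)\to0$. By Lemma 2(i), $U(g>0)\le2U\sigma(g)\to0$.

(b) The same comparison gives $N(g>0)\to0$. Since $dN/dU=(1-\eta)/(1-\pi)$, for every $\delta>0$ we have
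$$U(g>0,\ \eta<1)\le U(1-\delta<\eta<1)+N(g>0)/\delta .$$
Let $n_p\to\infty$, and then let $\delta\to0$.

In both parts, the statement about F1 follows from $F_1(A)\le2U(A)/\pi$. □
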